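# Which Network Costs Can Make Dual-Ascent Caching Exactly Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-ascent caching keeps one price per file, lets it decay at a rate set by convex network costs, and stores the files with the highest prices. We ask for which costs there is a time-varying popularity under which no causal policy has a higher hit rate. We consider per-request updates, slack link capacities, and equal-size files whose Poisson demands are driven by independent copies of a bounded stationary popularity process. Under a growth regularity condition on the costs, such a popularity exists if and only if the decay rate is the mechanism of a critical or subcritical branching process, or belongs to one explicit two-state family. The popularity is not assumed to be Markov. In particular, the power cost $x^p$ qualifies exactly when $3/2\le p\le 2$, and queueing delay costs on both links never do. For the continuous-state branching family with bounds on the slope, we also construct popularities under which the original slotted algorithm is exactly optimal in every slot.

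## I. Introduction

A cache in a content delivery network must decide what to store without observing how popular each file currently is. It sees only past requests, and a scalable policy must compress them into very little state. Thomdapu, Katiyar, and Rajawat [1] obtain such a policy from optimization. They attach convex costs to the traffic served by the cache and by the root server, relax the placement problem, and solve the relaxation by incremental dual ascent. Their Top-$X$ rule then stores the files with the largest anticipated flows.

The guarantee in [1] concerns the relaxation, which has no storage constraint, so it does not say whether the stored files are the right ones. The costs are also left free. Quadratic, regularized linear, and queueing costs are all suggested, and each forgets past requests in a different way.

This raises a basic question about any proposed cost: is there *some* time-varying popularity for which Top-$X$ is the best causal policy? One might expect that a popularity can always be designed to fit. We show that this is rarely possible, and determine when it is.

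### A. Contributions

The costs enter the algorithm through a single function $g$, the rate at which a price decays. We call it the *leak*.

Theorem 1 treats per-request updates, with the demand model and the growth condition of Sec. II. It shows that Top-$X$ is optimal for some bounded, stationary, time-varying popularity exactly when $g$ belongs to one of three explicit families. For leaks of subexponential growth, the criterion is that $g''$ be completely monotone. The converse covers popularities with arbitrary memory, and assumes no smoothness of $g$ beyond continuity. Its main step shows that optimality alone forces the posterior law of the popularity into an exponential family whose natural parameter is the price.

Theorem 2 carries the positive result to the slotted recursion of [1], for leaks in the first family with suitably bounded slope. Under the constructed popularity, Top-$X$ minimizes the expected cost of the original integer placement problem in each slot, provided that the saving from a hit grows with the demand.

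### B. Related work

For independent request streams, the best causal policy stores the files with the largest conditional intensities [2], [3]. Leconte et al. [4] apply this principle to a shot noise model. These works start from the traffic and derive a policy. We start from a family of policies and ask which members can be derived in this way. With quadratic costs, Top-$X$ ranks files by the exponentially weighted count used in LRFU [5].

The closest result is due to Petrillo [6]. He proves that a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. In our terms, his construction gives an unbounded popularity for which a *linear* leak is optimal. A nonlinear leak makes the price a nonadditive function of past requests, which is outside that theorem. As in [6], we obtain mixed moments by letting groups of requests coalesce. There, linearity makes the marginal laws gamma. Here they are unknown, and most of the work lies in identifying their form.

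Filters with a scalar sufficient statistic go back at least to Bather [7]. Runggaldier and Spizzichino [8] construct discrete-time examples from Laplace transforms of infinitely divisible laws, and Papaspiliopoulos and Ruggiero [9] derive filters from duality. Our constructions use these ideas. The scalar filter for a two-state popularity is classical; see [10]. The last step of our converse resembles the analysis of generators of branching and affine processes [11], [12], where the Markov and affine properties are hypotheses.

Sec. II gives the model and Sec. III the classification. Sec. IV treats slotted time, Sec. V examines particular costs, and Sec. VI concludes. The proofs are in the appendices.

**Notation:** We write $\rho(\zeta)=\int\zeta\,d\rho$ and $\mathbb N_0=\{0,1,\dots\}$. A smooth function $k$ is *completely monotone* if $(-1)^jk^{(j)}\ge0$ for all $j\ge0$. A *moment sequence* is the sequence of moments of a finite positive measure on $[0,1]$. Such sequences determine their measures and are closed under pointwise limits. Standard facts about Laplace transforms are taken from [13].

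## II. System Model and Problem Formulation

### A. Network setup

A cache holds $M$ out of $F$ unit-size files, where $1\le M<F$. Flow from the cache has cost $\chi$, and flow from the root server has cost $\varphi$. The aggregate link capacities are taken to be slack.

**A0.** Each of $\chi,\varphi$ is strictly convex and continuously differentiable on an interval $[0,C)$ with $C\le\infty$, and its derivative tends to infinity at $C$.

Given demands $d_f(t)$ and a step size $\mu>0$, the updates of [1] are
$$x_f(t)=\arg\min_{x\ge0}\{\chi(x)-\lambda_f(t)x\},\qquad y_f(t)=\arg\min_{y\ge0}\{\varphi(y)-\lambda_f(t)y\},$$
$$\lambda_f(t+1)=\lambda_f(t)-\mu\big(x_f(t)+y_f(t)-d_f(t)\big).$$
Let $\lambda_*=\min\{\chi'(0),\varphi'(0)\}$, and call $\theta_f=(\lambda_f-\lambda_*)/\mu$ the *price*. Let $g(\theta)$ be the value of $x_f+y_f$ at $\lambda_f=\lambda_*+\mu\theta$. The updates become
$$\theta_f(t+1)=\theta_f(t)-g(\theta_f(t))+d_f(t).\tag{1}$$
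The leak $g$ is continuous and strictly increasing on $[0,\infty)$, with $g(0)=0$.

Top-$X$ stores the $M$ files with the largest $x_f$. We break ties by price and then by index, so it stores the $M$ files with the highest prices. For the classification we also require regular growth.

**A1.** There is an $h\in[0,\infty)$ such that $g(\theta+s)/g(\theta)\to e^{hs}$ as $\theta\to\infty$, for every $s\ge0$.

The quadratic, regularized linear, and queueing costs of [1] all satisfy (A1) with $h=0$.

### B. Per-request updates and demands

When prices are updated at every request, (1) is replaced by its continuous-time form
$$d\theta_t=dN_t-g(\theta_t)\,dt,\tag{2}$$
where $N$ counts the requests for a file. Between requests the price follows the flow $u_t$, defined by $\partial_tu_t(\theta)=-g(u_t(\theta))$ and $u_0(\theta)=\theta$. This flow is nondecreasing and 1-Lipschitz in $\theta$.

The *steady-state price* is the increasing limit of the solutions of (2) started from zero at time $-n$. Placement at time $t$ uses $\theta_{t-}$.

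**A2.** Files are independent and identically distributed. Given its popularity $(\Lambda_t)_{t\in\mathbb R}$, the requests for a file form a Poisson process of rate $\Lambda_t$. The process $\Lambda$ is measurable, stationary, and bounded by a constant. It is time-varying, meaning that $\mathbb P(\Lambda_t\ne\Lambda_0)>0$ for some $t$.

Thus $N$ is a Cox process, and requests do not influence popularity. Neither ergodicity nor the Markov property is assumed.

A *causal policy* is a stationary rule that chooses the stored set $\mathcal F(t)$ from the requests before $t$. It may know the law of $\Lambda$ and may prefetch freely. Its hit rate is $\mathbb E\sum_{f\in\mathcal F(0)}\Lambda_{f,0}$. Maximizing the hit rate is the same as minimizing the rerouted demand volume of [1].

We say that a popularity is *matched* to $g$ if the steady-state price is finite and Top-$X$ has the largest hit rate among causal policies. The problem is to find the leaks that have a matched popularity.

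## III. Exact Optimality of Dual Ascent

### A. The price as a sufficient statistic

Let $\mathcal H_t$ be the request history of one file before time $t$. The first lemma, proved in Appendix A, shows that being matched does not depend on $M$ or $F$.

**Lemma 1.** *Under (A0) and (A2), suppose that the steady-state price is finite. Then $\theta_0$ has support $[0,\infty)$ and no atoms in $(0,\infty)$. The popularity is matched if and only if*
$$\mathbb E[\Lambda_0\mid\mathcal H_0]=r(\theta_0)\quad\text{a.s.}\tag{3}$$
*for some nondecreasing function $r$.*

Although (3) involves only a conditional mean, it determines the form of the whole posterior. The next lemma is proved in Appendix B.

**Lemma 2.** *Under (A0)–(A2), suppose that the popularity is matched, and let $b=\operatorname{ess\,sup}\Lambda_0$. Then $g$ is unbounded, and there is a measure $\nu$ on $(0,1]$ such that, on $\{\theta_0>0\}$,*
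$$\mathbb P(\Lambda_0/b\in dx\mid\mathcal H_0)=\frac{x^{\theta_0}\nu(dx)}{Z(\theta_0)},\qquad Z(\theta)=\int x^\theta\nu(dx).\tag{4}$$
*If $h>0$, then $\nu$ is carried by $\{e^{-jh}:j\in\mathbb N_0\}$.*

### B. Classification of the costs

**Theorem 1.** *Under (A0) and (A1), the leak $g$ has a matched popularity satisfying (A2) if and only if it has one of the following forms.*

*(a) For some $a,c\ge0$ and a measure $\Pi$ on $(0,\infty)$ with $\int\min(z,z^2)\,\Pi(dz)<\infty$,*
$$g(\theta)=a\theta+c\theta^2+\int(e^{-\theta z}-1+\theta z)\,\Pi(dz).$$
*Equivalently, $g''$ is completely monotone on $(0,\infty)$.*

*(b) For some $h,\alpha>0$ and $\beta_j\ge0$ with $\sum_jj\beta_j\le\alpha$,*
$$g(\theta)=\alpha(e^{h\theta}-1)-\sum_{j\ge1}\beta_j(1-e^{-jh\theta}).$$

*(c) For some $h,\alpha,\beta>0$,*
$$g(\theta)=\alpha(e^{h\theta}-1)+\beta(1-e^{-h\theta}).$$

The proof is in Appendix C. Families (a) and (b) are the mechanisms of critical or subcritical branching processes, with continuous and discrete states respectively. Family (c) comes from a two-state chain.

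Each family is closed under rescaling of $\theta$. The answer therefore depends on the costs alone, and tuning $\mu$ cannot change it.

### C. Intuition

Put $W=-\log(\Lambda/b)$. By (4), the history acts on the posterior through a factor $e^{-\theta W}$. A request multiplies this factor by $\Lambda$, which raises $\theta$ by one.

For the factor to keep its form as time passes, conditional expectation of the past given the present must send $e^{-\theta W}$ to a multiple of $e^{-u_t(\theta)W}$. This is the defining property of a branching process with immigration whose mechanism is $g$. Accordingly, we build matched popularities by running such a process backward in time, exponentiating it, and reweighting its law.

Some condition like (A1) is needed because prices can be relabeled. Let $\kappa(\theta)=\theta+\epsilon\sin2\pi\theta$ with $\epsilon>0$ small. Since $\kappa(\theta+1)=\kappa(\theta)+1$, the increasing leak $(e^{\kappa}-1)/\kappa'$ gives the same policy as $e^\theta-1$. It is not on the list, and (A1) excludes it.

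## IV. Storage Allocation in Slotted Time

We now return to the recursion (1), started from $\theta_f(0)=0$. The placement $m_f(t)\in\{0,1\}$, with $\sum_fm_f(t)\le M$, is chosen before the demands of slot $t$ are revealed. The objective of the integer problem in [1] is
$$\sum_f\chi\big(m_f(t)d_f(t)\big)+\varphi\big((1-m_f(t))d_f(t)\big).\tag{5}$$

**Theorem 2.** *Let $g$ be of type (a), with $g'(0+)>0$ and $g'(\infty)<1$. For every $b>0$ there is a time-homogeneous Markov chain $\Lambda(t)\in(0,b]$, with $\mathbb P(\Lambda(t+1)\ne\Lambda(t))>0$ for all $t$, that has the following property.*

*Suppose that the files have independent copies of this chain, and conditionally independent demands $d_f(t)\sim\mathrm{Poisson}(\Lambda_f(t))$. Then, in every slot, Top-$X$ maximizes the expected number of hits among all placements based on past demands. If $\chi,\varphi$ are finite on $[0,\infty)$ with polynomial growth and $\varphi-\chi$ is nondecreasing, it also minimizes the expectation of (5).*

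The proof is in Appendix D. The slope conditions hold when the costs have Lipschitz derivatives and strong convexity constants $m_\chi,m_\varphi$ on $[0,\infty)$, and $\mu(1/m_\chi+1/m_\varphi)<1$. The chain is not claimed to be stationary.

## V. Examples and Comparisons

We apply Theorem 1 to several costs. All of them satisfy (A0) and (A1).

*Power costs.* Let $\chi(x)=a_1x^p$ and $\varphi(y)=a_2y^p$ with $p>1$. Then $g$ is proportional to $\theta^{1/(p-1)}$. Its second derivative is completely monotone exactly when $1\le1/(p-1)\le2$. Hence a matched popularity exists if and only if
$$3/2\le p\le2.$$
The quadratic costs simulated in [1] lie at an endpoint of this range.

*Per-bit charges.* Let $\chi(x)=w_1x+a_1x^2$ and $\varphi(y)=w_2y+a_2y^2$. If $w_1=w_2$, the leak is linear and qualifies. Otherwise it has a corner, whereas every leak in Theorem 1 is analytic on $(0,\infty)$. So with unequal charges, Top-$X$ is strictly suboptimal under every popularity satisfying (A2).

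*Queueing costs.* If both costs blow up at a finite flow, as $x/(C-x)$ and $x^2/(C-x)$ do, then $g$ is bounded. No matched popularity exists.

*Entropic costs.* If the two costs are $(c_i+x)\log(1+x/c_i)-x$ for $i=1,2$, then $g(\theta)=(c_1+c_2)(e^{\mu\theta}-1)$. This is of type (b), so a matched popularity exists.

## VI. Conclusion and Future Scope

Choosing the costs in dual-ascent caching also fixes how popularity is estimated. Under (A0)–(A2), the resulting ranking can be exactly optimal only for the three families of Theorem 1, and it is optimal for some popularity in each case.

The converse is proved for per-request updates and bounded popularity. It remains open for slotted time, unbounded popularity, and binding link capacities. The theorem also does not quantify the hit rate lost by costs outside the list.

## Appendix A: Proof of Lemma 1

By stationarity, $\mathbb P(\theta_0\in B)$ is the expected fraction of time that the price spends in $B$. A path spends zero time at any given positive level, so there are no positive atoms.

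Fix $0<a<a'$. With positive probability, more than $a'+g(a')$ requests occur in $(0,1]$, which forces the price above $a'$. Since $\Lambda$ is bounded, an arbitrarily long gap follows with positive probability. The price then spends positive time in $(a,a')$. This proves the claim about the support.

Write $\hat\Lambda=\mathbb E[\Lambda_0\mid\mathcal H_0]$. By independence of the files, a causal policy has hit rate $\mathbb E\sum_{f\in\mathcal F(0)}\hat\Lambda_f$. It is therefore optimal exactly when it almost surely stores $M$ files with the largest $\hat\Lambda_f$, as in [2], [3]. In particular, (3) is sufficient.

Conversely, suppose that Top-$X$ is optimal. Let $(a,p)$ and $(a',p')$ be points in the support of $(\theta_0,\hat\Lambda)$, with $a<a'$. With positive probability, $M$ files are close to $(a',p')$ and the others are close to $(a,p)$. Optimality gives $p\le p'$. Hence the support has a single point above all but countably many $a$, and (3) holds on $\{\theta_0>0\}$ with $r$ nondecreasing.

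If $\mathbb P(\theta_0=0)>0$, then all prices vanish with positive probability, and on that event Top-$X$ stores a fixed set. This is optimal only if $\hat\Lambda$ is constant on $\{\theta_0=0\}$. Take that constant as $r(0)$. If there is no atom at zero, put $r(0)=r(0+)$. ∎

## Appendix B: Proof of Lemma 2

By Lemma 1, we may take $r$ to be left-continuous on $(0,\infty)$. The process $N$ has conditional intensity $r(\theta_{t-})$. Hence, given $\mathcal H_0$, the density of seeing exactly the requests $t_1<\dots<t_n$ in $(0,T]$ is [14, Sec. 7.2]
$$\prod_{i=1}^nr(\theta_{t_i-})\,\exp\Big(-\int_0^Tr(\theta_s)\,ds\Big).\tag{6}$$

We will also use the following observation. If $\Lambda_0\le\Lambda_t$ a.s. for every small $t>0$, then stationarity gives equality for small $t$, and hence for all $t$. This contradicts (A2).

### Step 1: Mixed moments

Define
$$R_m(\theta)=\prod_{j=0}^{m-1}r(\theta+j),\qquad S_t(\theta)=\exp\Big(-\int_0^tr(u_s(\theta))\,ds\Big),$$
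$$A_{\theta,t}(m,n)=R_m(\theta)\,S_t(\theta+m)\,R_n(u_t(\theta+m)).$$
We claim that for $s,t\ge0$ and $l,m,n\in\mathbb N_0$,
$$\mathbb E\Big[\Lambda_0^l\Lambda_s^m\Lambda_{s+t}^n\,e^{-\int_0^{s+t}\Lambda}\,\Big|\,\mathcal H_0\Big]=R_l(\theta_0)\,S_s(\theta_0+l)\,A_{u_s(\theta_0+l),t}(m,n).\tag{7}$$

Take three intervals of length $\epsilon$, starting at $0$, $s+\epsilon$, and $s+t+2\epsilon$. Consider the conditional probability that they contain exactly $l$, $m$, and $n$ requests, with none in between. Multiply it by $l!\,m!\,n!/\epsilon^{l+m+n}$ and let $\epsilon\downarrow0$.

A bounded measurable stationary process is continuous in $L^1$, so the Poisson formula gives the left side of (7) as an $L^1$ limit. Formula (6) gives the right side. Indeed, the prices converge to their limits from below, because some leakage occurs inside the three intervals, and $r$ is left-continuous.

Taking $s=t=0$ in (7) shows that $\Lambda_0\le r(\infty)$, so $b=r(\infty)$. We rescale time so that $b=1$. This only multiplies $g$ by a constant.

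The right side of (7) is left-continuous in $\theta_0$, and $\theta_0$ has full support. It is therefore the moment array of a measure on $[0,1]^3$ for *every* value $\theta>0$.

Let $\pi_\theta$ be the probability measure with moments $R_m(\theta)$, and let $\sigma_{\theta,t}(dx,dy)$ be the measure with moments $A_{\theta,t}(m,n)$. By (7) and passage to weak limits, the following hold for all $\theta>0$.

- **P1.** $x\pi_\theta=r(\theta)\pi_{\theta+1}$ and $x\sigma_{\theta,t}=r(\theta)\sigma_{\theta+1,t}$.
- **P2.** The first marginal of $\sigma_{\theta,t}$ is at most $\pi_\theta$. If $u_t(\theta)>0$, the second marginal is $S_t(\theta)\pi_{u_t(\theta)}$.
- **P3.** If $\zeta\ge0$ is continuous on $[0,1]^2$ and $u_s(\theta)>0$, then $l\mapsto R_l(\theta)S_s(\theta+l)\,\sigma_{u_s(\theta+l),t}(\zeta)$ is a moment sequence.
- **P4.** The map $\theta\mapsto\sigma_{\theta,t}$ is weakly left-continuous. It is continuous outside a countable set, because its moments are products of monotone functions.

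### Step 2: Degenerate cases

*The function $r$ is positive on $(0,\infty)$.* Suppose that $r(a)=0$ with $a>0$. On the event $0<\theta_0\le a$, which has positive probability, there is an earlier request and no later one. But a stationary point process almost surely has no last point.

*No $\pi_\theta$ has an atom at zero.* For $\theta>1$ this follows from P1. For $0<v\le1$, choose $t$ with $u_t(2)=v$, and put $v'=u_t(3)$. By P1 and P2, the measures $\sigma_{2,t}$ and $\sigma_{3,t}$ have the same null sets. Hence so do $\pi_v$ and $\pi_{v'}$. Since $\int_v^{v'}1/g=\int_2^31/g$, finitely many repetitions lead to a parameter above 1.

*The leak is unbounded.* Otherwise take $t\le1/\sup g$ and $m\ge2$. Then $v=u_t(\theta_0+m)\ge m-1$. Applying P1 a total of $m-2$ times gives $\pi_v([0,a])\le a^{m-2}/R_{m-2}(1)$ for $a>0$. By (7),
$$\mathbb E\Big[\Lambda_0^m\,\mathbf 1_{\{\Lambda_t\le a\}}\,e^{-\int_0^t\Lambda}\Big]\le\frac{a^{m-2}}{R_{m-2}(1)}.$$
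Take $m$-th roots and use $r(\infty)=1$. It follows that $\Lambda_0\le a$ a.s. on $\{\Lambda_t\le a\}$. As $a$ is arbitrary, $\Lambda_0\le\Lambda_t$ a.s., a contradiction.

### Step 3: Passage to large prices

Define
$$Z(\theta)=\prod_{j\ge0}\frac{r(1+j)}{r(\theta+j)},\qquad c_s(\theta)=\frac{Z(\theta)S_s(\theta)}{Z(u_s(\theta))},$$
the latter when $u_s(\theta)>0$. Since $r$ increases to 1, comparison with a telescoping product shows that the product converges locally uniformly on $(0,\infty)$. Thus $Z$ is positive, nonincreasing, and left-continuous, and $Z(\theta+1)=r(\theta)Z(\theta)$.

Fix $t$ and put $\rho_\theta=Z(\theta)\sigma_{\theta,t}$. By Step 2, this measure is carried by $(0,1]\times[0,1]$. By P1, $\rho_{\theta+1}=x\rho_\theta$. Use this relation to define locally finite measures $\rho_\theta$ on that set for all real $\theta$.

Fix a continuous $\zeta\ge0$ with compact support in $(0,1]\times[0,1]$, and let $k(\theta)=\rho_\theta(\zeta)$. This function is locally bounded, left-continuous, and continuous outside a countable set. Applying P3 to $x^{-n}\zeta$ shows that
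$$l\mapsto c_s(\theta+l)\,k\big(u_s(\theta+l)-n\big)\tag{8}$$
is a moment sequence whenever $u_s(\theta)>0$.

Fix $v\in\mathbb R$ and $\gamma\in(0,1)$. Since $g$ is unbounded, for large $n$ we can choose $\vartheta_n$ and $s_n$ such that
$$g(\vartheta_n)=g(v+n)/\gamma,\qquad u_{s_n}(\vartheta_n)=v+n.$$
Write $u_{s_n}(\vartheta_n+l)=v+n+\delta_{l,n}$, where $0\le\delta_{l,n}\le l$. The flow preserves the travel time between two points, so
$$\int_0^{\delta_{l,n}}\frac{g(v+n)}{g(v+n+z)}\,dz=\gamma\int_0^l\frac{g(\vartheta_n)}{g(\vartheta_n+z)}\,dz.$$
By (A1), $\delta_{l,n}$ converges to a limit $\delta_l$, given by
$$\delta_l=\gamma l\quad(h=0),\qquad e^{-h\delta_l}=1-\gamma+\gamma e^{-hl}\quad(h>0).$$

Next, $c_{s_n}(\vartheta_n+l)/c_{s_n}(\vartheta_n)\to1$. The two ratios of values of $Z$ tend to 1 because $Z$ is monotone and $r\to1$. For the remaining factor, the formula $\log S_s(\theta)=-\int_{u_s(\theta)}^\theta r/g$ and equality of travel times give
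$$\big|\log S_{s_n}(\vartheta_n+l)-\log S_{s_n}(\vartheta_n)\big|\le l/g(\vartheta_n)\to0.$$

Normalizing (8) and passing to the limit, we conclude that
$$l\mapsto k(v+\delta_l)\ \text{ is a moment sequence.}\tag{9}$$
This holds first when every $v+\delta_l$ is a continuity point of $k$, which excludes only countably many $v$. By left-continuity it holds for all $v$.

### Step 4: The exponential family

We show that
$$k(\theta)=\int_{(0,1]}x^\theta\,\eta(dx),\qquad\theta\in\mathbb R,\tag{10}$$
for a finite positive measure $\eta$.

**Case $h=0$.** By (9), the finite differences of $k$ with any step $\gamma\in(0,1)$ alternate in sign. Smooth averages of the translates $k(\cdot-\epsilon)$, over small $\epsilon>0$, inherit this property. They are therefore completely monotone on $\mathbb R$, and they converge pointwise to $k$. Complete monotonicity is preserved by pointwise limits, and Bernstein's theorem gives (10).

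**Case $h>0$.** Put $q=e^{-h}$ and $G(\xi)=k(-h^{-1}\log\xi)$. As $v$ and $\gamma$ vary, (9) says that $l\mapsto G(\tau+\xi q^l)$ is a moment sequence for all $\tau,\xi>0$. The same holds for any smooth average $\tilde G$ of translates $G(\cdot+\epsilon)$ with $\epsilon>0$. For each $J$, Taylor's formula gives
$$\tilde G(\tau+q^l)=\sum_{j=0}^J\frac{\tilde G^{(j)}(\tau)}{j!}\,q^{jl}+o(q^{Jl}),\qquad l\to\infty.$$

A positive measure whose moments are $aq^{jl}+o(q^{jl})$ is carried by $[0,q^j]$ and has mass $a$ at $q^j$. Removing these atoms one at a time shows that $\tilde G^{(j)}(\tau)\ge0$ for every $j$.

By Bernstein's theorem on absolutely monotone functions, $\tilde G$ is an everywhere convergent power series with nonnegative coefficients. By Montel's theorem, so is the pointwise limit $G$. This gives (10), with $\eta$ carried by $\{q^j:j\in\mathbb N_0\}$.

In both cases, $k(n)=\rho_0(x^n\zeta)$ for $n\in\mathbb N_0$. Thus $\eta$ has the same moments as the first marginal of $\zeta\rho_0$, and so equals it. Hence $\rho_\theta(\zeta)=\rho_0(x^\theta\zeta)$ for every real $\theta$. Writing $\nu_t$ for $\rho_0$, we obtain
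$$Z(\theta)\,\sigma_{\theta,t}=x^\theta\nu_t,\qquad\theta>0.\tag{11}$$
Taking $t=0$ and the first marginal gives $Z(\theta)\pi_\theta=x^\theta\nu$. This proves (4). When $h>0$, the support of $\eta$ gives the claim about $\nu$. ∎

## Appendix C: Proof of Theorem 1

### A. Necessity

We keep the notation of Appendix B. By (4), $Z$ and $r=Z(\cdot+1)/Z$ are smooth on $(0,\infty)$. Let
$$\mathcal W=\{w\ge0:e^{-w}\in\operatorname{supp}\nu\},\qquad\psi_w=\Big(w+\frac{Z'}Z\Big)g-r.$$
Since the mean $r(\theta)$ of $\pi_\theta$ tends to 1, we have $0\in\mathcal W$, and hence $Z'/Z\to0$ at infinity.

Moreover, $\mathcal W\ne\{0\}$. Otherwise $r=1$ on $(0,\infty)$, and (7) gives $\Lambda_0(1-\Lambda_t)=0$ a.s. whenever $u_t(1)>0$. This implies $\Lambda_0\le\Lambda_t$ for small $t$, a contradiction.

**Backward kernels.** Fix $\epsilon>0$, and take $t$ small enough that $u_t(\epsilon)>0$. By P2 and (11), for $\theta\ge\epsilon$ the second marginal of $x^\theta\nu_t$ is $c_t(\theta)y^{u_t(\theta)}\nu(dy)$. Its first marginal is carried by $\operatorname{supp}\nu$.

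Disintegrate with respect to $y$, and substitute $y=e^{-w}$ and $x=e^{-w-z}$. This gives positive measures $K_{t,w}$ on $\mathcal W-w$ such that
$$\int e^{-\theta z}K_{t,w}(dz)=c_t(\theta)e^{w(\theta-u_t(\theta))}=\exp\int_0^t\psi_w(u_s(\theta))\,ds,\qquad\theta>\epsilon.\tag{12}$$
The first equality holds initially for rational $\theta$ and almost every $w$. It extends to all $\theta>\epsilon$ by continuity, and to all $w\in\mathcal W$ by the continuity theorem for Laplace transforms.

Subtract 1 from (12) and divide by $t$. As $t\downarrow0$, the quotient converges locally uniformly to $\psi_w$. Its second derivative is the Laplace transform of $z^2K_{t,w}(dz)/t$. These transforms are nonnegative and convex, and they converge as distributions, so they are locally uniformly bounded.

A subsequence of the measures therefore converges vaguely, and the bounds at neighboring values of $\theta$ give convergence of the transforms. Hence
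$$\psi_w''(\theta)=\int e^{-\theta z}\,\Gamma_w(dz)\tag{13}$$
for a positive measure $\Gamma_w$ on $\mathcal W-w$. By uniqueness of Laplace transforms, $\Gamma_w$ does not depend on $\epsilon$, so (13) holds for all $\theta>0$.

If $w$ is isolated in $\mathcal W$, the approximating measures vanish on a fixed neighborhood of zero. In that case,
$$\Gamma_w(\{0\})=0,\qquad\psi_w'(\theta)=-\int z^{-1}e^{-\theta z}\,\Gamma_w(dz).\tag{14}$$

**The measure of $g$.** Since $\psi_w-\psi_0=wg$ and $\mathcal W\ne\{0\}$, there is a signed measure $\Gamma$ with
$$g''(\theta)=\int e^{-\theta z}\,\Gamma(dz),\qquad\Gamma_w=\Gamma_0+w\Gamma\quad(w\in\mathcal W).$$
As $\Gamma_0$ is carried by $[0,\infty)$, we have $\Gamma\ge0$ on $(-\infty,0)$. By (A1), $\theta^{-1}\log g(\theta)\to h$, so $\Gamma$ has no mass below $-h$.

If $h>0$, then $\mathcal W\subset h\mathbb N_0$, and (14) gives
$$g'(\theta)=h\alpha e^{h\theta}-\sum_{j\ge1}jh\beta_je^{-jh\theta},\qquad\alpha=\frac{\Gamma(\{-h\})}{h^2},\quad\beta_j=\frac{\Gamma(\{jh\})}{(jh)^2}.\tag{15}$$
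Here $\alpha>0$ because $g$ is unbounded.

**Case 1: $\mathcal W$ is unbounded.** Divide $\Gamma_0+w\Gamma\ge0$ by $w$ and let $w\to\infty$. This gives $\Gamma\ge0$.

If $h=0$, then $g''$ is completely monotone. Since $g'\ge0$, the function $g'$ is a Bernstein function, and integrating its Lévy representation gives (a).

If $h>0$, then every $\beta_j\ge0$. Letting $\theta\downarrow0$ in $g'(\theta)\ge0$ gives $\sum_jj\beta_j\le\alpha$, which is (b).

**Case 2: $\mathcal W$ has a largest point $w_1>0$.** Then $\Gamma_{w_1}$ vanishes on $(0,\infty)$. On that half-line, therefore,
$$\Gamma=-\Gamma_0/w_1,\qquad\Gamma_w=(1-w/w_1)\,\Gamma_0.$$

Suppose first that $\Gamma_0$ vanishes on $(0,\infty)$. If $h=0$, then $g''$ is constant. It is nonnegative because $g$ is increasing, which gives (a). If $h>0$, then (15) gives (b) with all $\beta_j=0$.

Otherwise, let $z_0$ be any positive point in the support of $\Gamma_0$. Since $\Gamma_w$ is carried by $\mathcal W-w$,
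$$w+z_0\le w_1\quad\text{for all }w\in\mathcal W\setminus\{w_1\}.\tag{16}$$
In particular, $w_1$ is isolated.

If $h=0$, then $\Gamma_{w_1}$ vanishes on both open half-lines. By (14), $\psi_{w_1}$ is constant. This is impossible, because $\psi_{w_1}=(w_1+Z'/Z)g-r\to\infty$.

If $h>0$, then $\Gamma_{w_1}(\{-h\})=w_1h^2\alpha>0$, so $w_1-h\in\mathcal W$. Now (16) forces $z_0=h$. Thus $\beta_1<0$ and $\beta_j=0$ for $j\ge2$, which is (c).

### B. Sufficiency

**An auxiliary process.** For each family there is a conservative Markov process $W$, on a closed set $\mathcal W\subset[0,\infty)$ containing zero, such that
$$\mathbb E_we^{-\theta W_t}=\exp\Big(-wu_t(\theta)-\int_0^tI(u_s(\theta))\,ds\Big).\tag{17}$$

- For (a), take the continuous-state branching process with mechanism $g$ and immigration exponent $I(\theta)=1-e^{-\theta}$. Its existence and (17) are established in [11].
- For (b), let $W$ be $h$ times the size of a population. Each individual dies at rate $h\alpha$ and produces $j$ additional individuals at rate $h\beta_j$. Single immigrants arrive at rate 1, so $I(\theta)=1-e^{-h\theta}$.
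- For (c), let $W$ jump from $0$ to $h$ at rate $h\beta$, and back at rate $h\alpha$. Here $I(\theta)=h\beta(1-e^{-h\theta})$.

In the last two cases, (17) follows from the backward equations. In all three, $I$ is increasing, bounded, and nonzero, while $g$ is unbounded.

**A fixed point.** Let $\mathcal K$ be the closure of $\{e^{-w}:w\in\mathcal W\}$. For a probability measure $\nu$ on $\mathcal K$, write $Z_\nu(\theta)=\int x^\theta d\nu$.

When $Z_\nu(1)>0$, start $e^{-W}$ from the law $x\nu(dx)/Z_\nu(1)$. Let $\mathcal T\nu$ be its law at an independent exponential time of mean 1. By (17),
$$Z_{\mathcal T\nu}(\theta)=\frac1{Z_\nu(1)}\int_0^\infty e^{-\int_0^t(1+I(u_s(\theta)))ds}\,Z_\nu(1+u_t(\theta))\,dt.\tag{18}$$
In particular, $\mathcal T$ is weakly continuous.

Jensen's inequality gives $Z_\nu(1+u)\ge Z_\nu(1)^{1+u}$. Restricting (18) to $1\le t\le2$ therefore yields
$$Z_{\mathcal T\nu}(1)\ge c_*Z_\nu(1)^{\gamma_*},\qquad c_*=e^{-2-2I(1)},\quad\gamma_*=u_1(1)<1.$$
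So $\mathcal T$ preserves the nonempty compact convex set $\{\nu:Z_\nu(1)\ge c_*^{1/(1-\gamma_*)}\}$. By the Schauder–Tychonoff theorem, it has a fixed point $\nu$. This measure has no atom at zero, because $W$ is finite.

Put $Z=Z_\nu$, $b=1/Z(1)$, and $r(\theta)=bZ(\theta+1)/Z(\theta)$. Then $r$ is continuous and nondecreasing, with $1=r(0)\le r\le b$. Evaluating (18) at $u_s(\theta)$ and differentiating in $s$ gives
$$\frac d{ds}\log Z(u_s(\theta))=1+I(u_s(\theta))-r(u_s(\theta)).\tag{19}$$
If $\nu$ were a point mass at $e^{-w}$, then (19) would give $wg=I$, which is impossible. Hence $\log Z$ is strictly convex, and $r$ is strictly increasing.

**The Cox representation.** Consider the point process with conditional intensity $r(\theta_{t-})$, where the price follows (2) from a fixed $\theta_0\ge0$. Its densities on $(0,T]$ are given by (6).

Start $e^{-W_0}$ from $\nu$, and define
$$\Lambda_t=be^{-W_{T-t}},\qquad V=\frac1{Z(\theta_0)}\exp\Big(-\theta_0W_T-T+\int_0^T\Lambda_s\,ds\Big).$$
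Fix $0<t_1<\dots<t_n<T$, and let $\theta_s$ be the corresponding price path. Apply (17) successively, conditioning on $W$ up to the times $T-t_1,\dots,T-t_n,0$. This gives
$$\mathbb E\Big[V\,e^{-\int_0^T\Lambda}\prod_i\Lambda_{t_i}\Big]=b^n\,\frac{Z(\theta_T)}{Z(\theta_0)}\exp\Big(-\int_0^T\big(1+I(\theta_s)\big)\,ds\Big).$$
At a request, $Z(\theta_s)$ is multiplied by $r(\theta_{s-})/b$. Between requests it obeys (19). The right side therefore equals (6).

Integrating over the $t_i$ and summing over $n$ gives $\mathbb EV=1$. So the point process is Cox on $(0,T]$, directed by $\Lambda\le b$ under the law reweighted by $V$. By mixing, the same is true for a random initial price.

**Stationarity.** The price process is Feller. When started from zero, it satisfies $\mathbb E\int_0^Tg(\theta_t)\,dt\le bT$. Since $g\to\infty$, its time-averaged laws are tight, so it has an invariant law. Take a two-sided stationary version $(\theta,N)$.

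The steady-state price $\theta^*$ computed from $N$ satisfies $\theta^*\le\theta$. The difference $\theta-\theta^*$ is stationary and nonincreasing, hence constant in time. Since $g$ is strictly increasing, the difference is zero.

The process $N$ is Cox on every bounded interval, with density at most $b$. The law of a Cox process determines that of its directing measure [15, Thm. 13.7]. The directing laws are therefore consistent and shift invariant, and they define a stationary random measure $\Xi$ on $\mathbb R$ with density at most $b$. The process $\Lambda_t=\limsup_nn\,\Xi((t-1/n,t])$ is a stationary measurable version of this density.

Computing $\lim_{\epsilon\downarrow0}\epsilon^{-1}\mathbb E[N((0,\epsilon])\mid\mathcal H_0]$ in both descriptions gives (3).

Finally, suppose that $\Lambda$ were constant in time. The law of large numbers would make it $\mathcal H_t$-measurable for every $t$. Then $r(\theta_t)$, and hence $\theta_t$, would be constant in time. This is impossible, since requests occur at rate at least 1. So (A2) holds, and the popularity is matched by Lemma 1. ∎

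## Appendix D: Proof of Theorem 2

Let $U(\theta)=\theta-g(\theta)$ and $a=g'(0+)$. The derivative $U'$ is positive and completely monotone, and $U(0)=0$. Hence $U$ is the Laplace exponent of a subordinator. It follows that there is a weakly continuous probability kernel $K$ on $(0,1]$ with
$$\int x^\theta K(y,dx)=y^{U(\theta)}\exp(e^{-\theta}-1),\qquad\theta\ge0.\tag{20}$$
Under $K(y,\cdot)$, the mean of $-\log x$ is $(1-a)(-\log y)+1$.

Map a probability measure $\nu$ to the normalization of $e^{bx}(\nu K)(dx)$. This map is weakly continuous. Reweighting by an increasing function cannot raise the mean of $-\log x$. The map therefore preserves the nonempty compact convex set $\{\nu:\int-\log x\,d\nu\le1/a\}$. By the Schauder–Tychonoff theorem it has a fixed point $\nu$, which satisfies $\nu K\propto e^{-bx}\nu$.

Define the reversed kernel $P$ by
$$(\nu K)(dx)\,P(x,dy)=\nu(dy)\,K(y,dx).$$
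Let $X(t)$ be the chain with kernel $P$ and initial law $\nu$, and put $\Lambda(t)=bX(t)$.

We claim that the law of $X(t)$ given the earlier demands is proportional to $x^{U(\theta(t))}\nu(dx)$. This holds at $t=0$. Suppose that it holds at $t$. By Bayes' rule and (1), the law of $X(t)$ after $d(t)$ is observed is proportional to
$$x^{U(\theta(t))+d(t)}e^{-bx}\nu(dx)\ \propto\ x^{\theta(t+1)}(\nu K)(dx).$$
Applying $P$ and using (20) gives a multiple of $y^{U(\theta(t+1))}\nu(dy)$, which proves the claim.

These laws increase in likelihood ratio order with the price. The predictive law of $d_f(t)$ is therefore stochastically increasing in $\theta_f(t)$.

Storing file $f$ gains $d_f(t)$ hits and lowers (5) by $(\varphi-\chi)(d_f(t))-(\varphi-\chi)(0)$. Under the stated assumptions, both gains are integrable, nonnegative, and nondecreasing in $d_f(t)$. Their conditional expectations are thus maximized by storing the $M$ files with the highest prices.

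Finally, the law of $(X(t),X(t+1))$ is equivalent to $\nu(dy)K(y,dx)$. If it were carried by the diagonal, (20) would give $wg(\theta)=1-e^{-\theta}$ for some $w\ge0$ and all $\theta$. This is impossible because $g$ is unbounded. ∎
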